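\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\var}[1]{\mathit{var}(#1)}
\newcommand{\Pol}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Sig}{\Sigma_2^P}
\newcommand{\Pii}{\Pi_2^P}
\begin{document}

\title{Paraconsistent Reasoning in Signed Systems:\\ A Complexity Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Signed systems give rise to 24 paraconsistent consequence relations.
Besnard, Schaub, Tompits, and Woltran encoded them by quantified Boolean
formulas with one alternation and reported matching lower bounds for 18 of
them. We investigate which premises make the alternation necessary. Our
premises are literals and instances of a fixed finite set $\Gamma$ of
formulas. First, if $\Gamma$ lies in none of Schaefer's four tractable classes,
then all 24 relations are complete for $\Sig$ or $\Pii$, even for literal
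queries. This settles the six remaining cases. Second, for the twelve
relations of the basic system and \emph{every} $\Gamma$, inference of CNF
queries is in $\Pol$, complete for $\NP$ or $\coNP$, or complete for $\Sig$ or
$\Pii$, according to explicit criteria. Finally, we obtain such a trichotomy
for the twelve relations of the two refined systems whenever $\Gamma$ consists
of clauses.
\end{abstract}

\section{Introduction}

A knowledge base typically combines many facts with constraints of a few
recurring shapes. If it is consistent, Schaefer's theorem~\cite{Schaefer}
tells us which shapes permit efficient inference. If it is not, a reasoner must
also decide what to give up, and this is a further source of complexity.

We study this issue for the \emph{signed systems} of Besnard and
Schaub~\cite{BS}. These separate the positive from the negative occurrences of
an atom and then reconnect as many as consistency allows. The basic system does
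so atom by atom, and two refined systems do so for individual occurrences.
Besnard, Schaub, Tompits, and Woltran~\cite{BSTW} axiomatised the resulting 24
consequence relations by quantified Boolean formulas (QBFs), which places them
at the second level of the polynomial hierarchy. Their complexity theorem
concerns unrestricted premises. It asserts completeness for 18 relations and
only membership for the other six.

We strengthen this theorem by fixing a finite set $\Gamma$ of formulas and
admitting as premises all literals and all instances of members of $\Gamma$.
There are three contributions. First, a single reduction shows that all 24
relations are complete for the second level as soon as $\Gamma$ is outside
Schaefer's classes. Second, we classify the twelve relations of the basic
system for every $\Gamma$, both for queries in conjunctive normal form (CNF)
and for arbitrary queries. All twelve reach the second level on literal queries
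under the same condition, but on CNF queries they have five different
boundaries of tractability. Third, we classify the other twelve relations for
every finite set $\Gamma$ of clauses.

The paper proceeds as follows. Section~\ref{sec:found} fixes notation and
defines the conditions on $\Gamma$. Section~\ref{sec:signed} recalls signed
systems and describes their consequences in classical terms. The lower bounds
are proved in Section~\ref{sec:red}. Section~\ref{sec:compl} supplies the
matching algorithms, states the classification (Theorem~\ref{thm:main} and
Table~\ref{tab}), and compares it with earlier work. Section~\ref{sec:disc}
draws conclusions for QBF encodings.

\section{Foundations}\label{sec:found}

\subsection{Preliminary Notation}

Premises and queries are in negation normal form: they are built from literals
and $\top$ by $\wedge$ and $\vee$. (Moving negations inwards does not change
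the polarity of any occurrence.) We write $x\to y$ for $\neg x\vee y$,
$\bar\ell$ for the complement of a literal $\ell$, and $\var\alpha$ for the set
of atoms of $\alpha$. A \emph{theory} is a finite set of formulas, read
conjunctively. A \emph{clause} is a nonempty disjunction of literals over
\emph{distinct} atoms, and its \emph{width} is the number of its literals. It
is \emph{positive} or \emph{negative} if all its literals are. A \emph{CNF} is
a conjunction of clauses. In particular, CNFs contain no tautological clauses.

For a set $K$ of atoms, the \emph{restriction} $\alpha|_K$ results from
$\alpha$ by replacing each literal whose atom is not in $K$ by $\top$. If
$K\subseteq K'$, then $\alpha|_{K'}\models\alpha|_K$. An \emph{instance}
$\alpha\theta$ results from a substitution $\theta$ of atoms for atoms, which
need not be injective. We write $W\approx W'$ if $W|_K$ and $W'|_K$ are
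equivalent for all $K$. This relation is preserved by unions. It is also
preserved by taking instances, because
$(\alpha\theta)|_K=(\alpha|_{\theta^{-1}(K)})\theta$. Deleting a subsumed
clause does not change a theory up to $\approx$.

The clause set $N(\alpha)$ is obtained as follows. Distribute $\vee$ over
$\wedge$, delete the disjunctions containing $\top$ or complementary literals,
merge repeated literals, and delete properly subsumed clauses. Each step
respects $\approx$. Hence $\alpha|_K$ is equivalent to the set of those clauses
of $N(\alpha)$ whose atoms all lie in $K$.

\subsection{Classes of Premises}

Throughout, $\Gamma$ is a fixed finite set of formulas. A
\emph{$\Gamma$-theory} consists of literals, called \emph{facts}, and instances
of members of $\Gamma$. Let
\[
\Gamma^*=\{\alpha|_K\mid \alpha\in\Gamma,\ K\subseteq\var\alpha\}.
\]
A set of formulas is \emph{Schaefer} if, up to equivalence, its members are all
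Horn, all dual Horn, all 2-CNFs, or all systems of linear equations modulo~2.

A \emph{rule} of $\alpha$ is a clause of $N(\alpha)$ of width at least two. It
is \emph{left-guarded} if it has the form $x\to y$ with $x\in N(\alpha)$, and
\emph{right-guarded} if it has the form $x\to y$ with $\neg y\in N(\alpha)$.

\begin{definition}
The set $\Gamma$ is
\begin{itemize}
\item \emph{flat} if its members have no rules;
\item \emph{oriented} if their rules are all left-guarded or all
right-guarded;
\item \emph{guarded} if each of their rules is left-guarded or right-guarded;
\item \emph{rigid} if $\alpha|_{\var\kappa}$ is inconsistent for each rule
$\kappa$ of each $\alpha\in\Gamma$;
\item \emph{local} if all members of $\Gamma^*$ are equivalent to conjunctions
of literals and negative clauses, or all are equivalent to conjunctions of
literals and positive clauses;
\item \emph{tame} if $\Gamma^*$ is Schaefer.
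\end{itemize}
\end{definition}

If $\Gamma$ is guarded or rigid, each member of $\Gamma^*$ is equivalent to a
conjunction of literals. Thus
\[
\text{flat}\Rightarrow\text{oriented}\Rightarrow\text{guarded}\Rightarrow
\text{local}\Rightarrow\text{tame},\qquad
\text{flat}\Rightarrow\text{rigid}\Rightarrow\text{local}.
\]
For example, $\{x\wedge(x\to y)\}$ is oriented but not rigid. Adding
$\neg y\wedge(x\to y)$ gives a guarded set that is not oriented. The set
$\{x\wedge y\wedge(\neg x\vee\neg y)\}$ is rigid but not guarded,
$\{\neg x\vee\neg y\}$ is local but neither rigid nor guarded, and $\{x\to y\}$
is tame but not local.

Tameness is not invariant under classical equivalence. The formula
\begin{equation}\label{eq:ex}
(x\vee z)\wedge(x\vee\neg z)\wedge(x\vee y\vee u)\wedge
(x\vee\neg y\vee\neg u)
\end{equation}
is equivalent to $x$, but its restriction to $\{x,y,u\}$ lies in none of
Schaefer's classes. A set of \emph{clauses}, however, is tame iff it is
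Schaefer. It is local iff its non-unit clauses are all negative or all
positive, and flat iff it has only unit clauses.

\subsection{Known Results}

We rely on the following two propositions. Hardness always refers to
polynomial-time many-one reductions.

\begin{proposition}[\cite{Schaefer}]\label{prop:schaefer}
If $\Gamma$ is Schaefer, consistency of $\Gamma$-theories is in $\Pol$.
Otherwise, for every formula $\beta$ there is a $\Gamma$-theory
$\langle\beta\rangle$, possibly with auxiliary atoms, whose models project onto
exactly the models of $\beta$.
\end{proposition}

The constants in Schaefer's formulation are represented here by auxiliary atoms
with facts.

\begin{proposition}\label{prop:hard}
Truth of $\forall X\exists Y\psi$, with $\psi$ a 3-CNF, is $\Pii$-complete, and
truth of $\exists X\forall Y\psi$, with $\psi$ arbitrary, is
$\Sig$-complete~\cite{Wrathall}. The following problems are $\NP$-complete:
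\begin{enumerate}
\item satisfiability of \emph{monotone} CNFs, in which each clause is positive
or negative~\cite{Schaefer};
\item given a bipartite graph and distinct vertices $s,w,r$, whether some
induced path from $s$ to $r$ contains $w$~\cite{Mezzini};
\item given a directed graph and distinct vertices $s,u,v,r$, whether there are
vertex-disjoint paths from $s$ to $u$ and from $v$ to $r$~\cite{FHW}.
\end{enumerate}
\end{proposition}

\section{Signed Systems}\label{sec:signed}

\subsection{Consequence Relations}

Signed systems are defined in default logic~\cite{BS}. We use their description
by maximal consistent sets~\cite[Sect.~4.1]{BSTW}, which also allows us to take
the alphabet $\Sigma$ to consist of the atoms of the theory $W$ and the query.

The formula $\alpha^\pm$ results from $\alpha$ by replacing the literals $p$
and $\neg p$ by new \emph{signed atoms} $p^+$ and $p^-$. Each of the three
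systems associates with $W$ a theory $V$ over signed atoms and a set $D$ of
defaults. We only need the consequent $c(\delta)$ of each default $\delta$.
\begin{itemize}
\item In the \emph{basic system} $T_0$, we have $V=W^\pm$. Each atom $p$ has
one default $\delta_p$, with consequent
$(p\equiv p^+)\wedge(\neg p\equiv p^-)$.
\item In $T_1$, if $p$ occurs with both polarities in $W$, each of its
occurrences receives its own signed atom $p_i^+$ or $p_j^-$. Each pair of a
positive occurrence $i$ and a negative occurrence $j$ has a default with
consequent $(p\equiv p_i^+)\wedge(\neg p\equiv p_j^-)$. All other atoms are
treated as in $T_0$.
\item $T_2$ is like $T_1$, except that each such occurrence has its own
default, with consequent $p\equiv p_i^+$ or $\neg p\equiv p_j^-$.
\end{itemize}

A set $C\subseteq D$ is \emph{consistent} if $V\cup c(C)$ is. We call the
maximal consistent sets \emph{selections}; they generate the extensions of
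$(D,V)$. Their intersection is the \emph{core}. A query $\varphi$ is a
\emph{credulous}, \emph{skeptical}, or \emph{prudent} consequence of $W$ if
$V\cup c(C)\models\varphi$ holds, respectively, for some selection $C$, for all
selections $C$, or for the core $C$. These relations are written
$\vdash_c,\vdash_s,\vdash_p$. For $T_0$, testing $\varphi^\pm$ in place of
$\varphi$ gives the \emph{signed} relations
$\vdash_c^\pm,\vdash_s^\pm,\vdash_p^\pm$.

A \emph{ranking} $\varrho$ assigns a positive integer to each atom, and thereby
to its occurrences and defaults. A consistent set $C$ is a \emph{hierarchic
selection} if each $\delta\notin C$ is \emph{blocked}, that is, inconsistent
with the members of $C$ of rank at most $\varrho(\delta)$. One obtains such a
set by adding defaults greedily in any order of nondecreasing rank. Hierarchic
selections and their intersection, again called the core, define the relations
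with an additional subscript $h$. For these, the ranking is part of the input.

This makes twelve relations for $T_0$ and six each for $T_1$ and $T_2$. A
constant ranking gives back the ordinary relations, so their lower bounds carry
over to the hierarchic ones. All definitions are symmetric under exchanging
each atom with its negation. We also note that $\delta$ is missing from some
selection iff $C\cup\{\delta\}$ is inconsistent for some consistent $C$, iff
$\delta$ lies in a minimal inconsistent set.

\subsection{Characterisations}

A default \emph{ties} those occurrences whose signed atoms appear in its
consequent. Let $W[C]$ result from $W$ by replacing every literal occurrence
not tied by $C$ by $\top$. If $D_K$ is the set of all defaults of the atoms in
$K$, then $W[D_K]=W|_K$ in all three systems. For $T_0$ we identify $D_K$ with
$K$, and say that the atoms in $K$ are \emph{kept} and the others \emph{lost}.

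\begin{lemma}\label{lem:char}
\begin{enumerate}
\item In each system, an interpretation of $\Sigma$ extends to a model of
$V\cup c(C)$ iff it satisfies $W[C]$.
\item In $T_0$, for a clause $\gamma$, we have $V\cup c(K)\models\gamma^\pm$
iff $W|_{K\cup\var\gamma}\models\gamma$.
\item In $T_0$, for a selection $K$ and any $\varphi$, we have
$V\cup c(K)\models\varphi^\pm$ iff $W|_K\models\varphi|_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The formulas $c(C)$ equate the tied signed atoms with the literals they
stand for. As $V$ is monotone, all other signed atoms may be made true.

(2) By (1), a model of $W|_{K\cup\var\gamma}$ falsifying $\gamma$ extends to a
model of $V\cup c(K\cup\var\gamma)$, and this falsifies $\gamma^\pm$.
Conversely, take a model of $V\cup c(K)$ falsifying $\gamma^\pm$. For each
literal $\ell$ of $\gamma$ whose atom is not in $K$, make $\ell$ false and the
signed atom of $\bar\ell$ true. The result satisfies
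$V\cup c(K\cup\var\gamma)$ and falsifies $\gamma$.

(3) For $p\notin K$, the theory $W|_{K\cup\{p\}}$ is inconsistent. By (2), both
$p^+$ and $p^-$ follow from $V\cup c(K)$. So $\varphi^\pm$ is equivalent to
$\varphi|_K$ under $V\cup c(K)$, and (1) applies.\qed
\end{proof}

In particular, a signed clause $\gamma^\pm$ fails to follow from a selection
$K$ iff $\var\gamma\subseteq K$ and $W|_K\not\models\gamma$. Moreover, theories
related by $\approx$ have the same CNF consequences under all relations of
$T_0$, and the same credulous consequences of arbitrary form.

\begin{lemma}\label{lem:star}
For each relation of $T_0$, inference of CNF queries from $\Gamma^*$-theories
reduces to inference of the same queries from $\Gamma$-theories. For the
credulous relations this holds for arbitrary queries.
\end{lemma}

\begin{proof}
Add the facts $o$ and $\neg o$ for a new atom $o$. Replace each instance
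$(\alpha|_X)\theta$ by the instance of $\alpha$ that follows $\theta$ on $X$
and sends all other atoms to $o$. No consistent set contains $o$, and
restrictions to sets without $o$ are unchanged up to equivalence. Now use
Lemma~\ref{lem:char}.\qed
\end{proof}

If $\Gamma$ consists of clauses, then $W[C]$ is equivalent to the set of those
members of $W$ all of whose occurrences are tied. We say that these members
\emph{survive}. If $\Gamma$ is moreover local, we may assume by symmetry that
$W$ consists of a set $P$ of positive facts and of disjunctions of negative
literals, including the negative facts. Such a disjunction is \emph{critical}
if all its atoms are in $P$. Let $W_0$ be the set of non-critical disjunctions.
Call $L\subseteq P$ \emph{admissible} if each $p\in L$ has maximal rank in some
critical disjunction that contains $p$ and no other atom of $L$. Subsets of
admissible sets are admissible.

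\begin{lemma}\label{lem:neg}
Let $W$ be as just described. For a hierarchic selection $C$, let
$L(C)\subseteq P$ be the set of positive facts that do not survive.
\begin{enumerate}
\item In $T_2$, the sets $L(C)$ are exactly the admissible sets. All members of
$W_0$ survive, and $W[C]$ is equivalent to
$W_0\cup(P\setminus L(C))\cup\{\neg p\mid p\in L(C)\}$.
\item In $T_1$, the hierarchic selections are obtained by choosing one
occurrence of maximal rank in each critical disjunction and omitting the
default that ties it. Here $W[C]$ is equivalent to $W_0\cup(P\setminus L(C))$.
\end{enumerate}
\end{lemma}

\begin{proof}
A set of defaults is inconsistent iff some critical disjunction survives
together with the positive facts of all its atoms. Indeed, if there is no such
disjunction, we get a model by making just the surviving positive facts true.

(1) The default of each fact in $L(C)$ is blocked, so $L(C)$ is admissible. The
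default of an untied negative occurrence is blocked as well, so its disjunction
is critical and has no atom in $L(C)$. Thus the surviving disjunctions are
those in $W_0$ and the critical ones meeting $L(C)$. Together with
admissibility, this gives the equivalence. Conversely, let $L$ be admissible.
Leave untied the facts in $L$ and one occurrence of maximal rank in each
critical disjunction disjoint from $L$. The resulting set is consistent, and
every omitted default is blocked.

(2) Each $p\in P$ has exactly one positive occurrence. So each negative
occurrence of $p$ is tied by exactly one default, which also ties the fact $p$.
Hence a set of defaults is consistent iff every critical disjunction has an
untied occurrence. Both claims follow.\qed
\end{proof}

\section{Reductions}\label{sec:red}

The usual way to prove hardness for a constraint language is to define further
constraints with auxiliary atoms. The difficulty here is that no premise is
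protected: a selection may lose an auxiliary atom and thereby destroy the
definition. Each of the following constructions has to control this effect.

\subsection{Main Construction}

The choice of an assignment through pairs of conflicting premises is familiar
from the second-level hardness proofs for consistent subsets
(cf.~\cite{Cayrol,Liberatore}). We arrange it so that the argument does not
depend on what remains of a damaged definition.

\begin{theorem}\label{thm:second}
If $\Gamma$ is not Schaefer, then on $\Gamma$-theories and literal queries the
eight credulous relations are $\Sig$-hard, and the sixteen skeptical and
prudent relations are $\Pii$-hard. For the relations of $T_0$, it suffices that
$\Gamma$ is not tame.
\end{theorem}

\begin{proof}
Let $\Phi=\forall X\exists Y\psi$, where $X=\{x_1,\dots,x_n\}$ and $\psi$ is a
3-CNF with clauses $\psi_j$. Take new atoms $a_i,b_i,t,w$, and let $W=S\cup H$
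with
\begin{align*}
S&=\textstyle\bigcup_i\big(\{a_i,b_i\}\cup\langle a_i\to x_i\rangle\cup
\langle b_i\to\neg x_i\rangle\big),\\
H&=\textstyle\{t\}\cup\langle t\to w\rangle\cup
\bigcup_j\langle w\to\psi_j\rangle .
\end{align*}
Each module $\langle\cdot\rangle$ from Proposition~\ref{prop:schaefer} has its
own auxiliary atoms. Up to renaming, only finitely many modules are needed, so
$W$ is computable in polynomial time. Let $Z=\var H\setminus X$. No atom of $Z$
occurs in $S$. We argue for all three systems at once.

Suppose that $\Phi$ is true. Then every assignment to $X$ extends to a model of
$H$. Given a consistent $C$ and a model of $W[C]$, change the values on $Z$ so
that $H$ becomes true. The result satisfies $H[C\cup D_Z]$, which follows from
$H$. It also satisfies $S[C\cup D_Z]=S[C]$. Hence every selection includes
$D_Z$. The fact $t$ and the module $\langle t\to w\rangle$ are intact in
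$W|_Z$. So $w$ follows from the core, and $\neg w$ follows from no selection.

Suppose that $\Phi$ is false, and let $\mu$ be an assignment to $X$ under which
$\psi$ is unsatisfiable. Let $K$ contain all atoms except $t$, the $a_i$ with
$\mu(x_i)=0$, and the $b_i$ with $\mu(x_i)=1$. Extend $\mu$ by $t=w=0$,
$a_i=\mu(x_i)$, and $b_i=1-\mu(x_i)$. With suitable values of the other atoms,
this satisfies all modules and all facts on atoms of $K$. Thus $W|_K$ is
consistent. Its intact modules and facts force $X$ to take the values $\mu$ and
entail $w\to\psi$, so $W|_K\models\neg w$. Any selection including $D_K$
therefore yields $\neg w$. Consequently, $w$ is neither a skeptical nor a
prudent consequence.

In $T_0$, the atom $w$ is kept in all sets just considered, so the same
conclusions hold for the signed relations. The last claim follows by applying
the construction to $\Gamma^*$ and using Lemma~\ref{lem:star}.\qed
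\end{proof}

\subsection{Induced Paths}

This subsection and the next concern $T_0$. By Lemma~\ref{lem:star}, we may use
instances of $\Gamma^*$. The atoms $g_0$ and $g_1$ always come with the facts
$\neg g_0$ and $g_1$. The next lemma is a version of a known way of defining
equality (cf.~\cite{MMS}). We need it without any auxiliary atoms besides these
two.

\begin{lemma}\label{lem:eq}
If $\Gamma$ is not local, there is a $\Gamma^*$-theory $E(x,y)$ over
$x,y,g_0,g_1$ that is equivalent to $\neg g_0\wedge g_1\wedge(x\equiv y)$ or to
$\neg g_0\wedge g_1\wedge(x\equiv\neg y)$.
\end{lemma}

\begin{proof}
Some $\beta\in\Gamma^*$ is not equivalent to a conjunction of literals and
negative clauses. Its models are therefore not closed downwards, even if we
disregard the atoms true in all of them. So there are models $u,v$ and an atom
$z$ with $u(z)=1$ and $v(z)=0$ such that making $z$ false in $u$ gives a
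non-model. Choose $v$ so that the set $\Delta$ on which it differs from $u$ is
minimal. Then $|\Delta|\geq2$. Replace each atom $p\notin\Delta$ by $g_{u(p)}$.

If $u$ is $1$ throughout $\Delta$, replace $z$ by $x$ and the rest of $\Delta$
by $y$. The resulting $\beta'(x,y)$ admits $(1,1)$ and $(0,0)$ but not $(0,1)$.
Thus $\beta'(x,y)\wedge\beta'(y,x)$ defines $x\equiv y$. Otherwise, replace the
atoms of $\Delta$ true in $u$ by $x$ and the others by $y$. The result admits
$(1,0)$ and $(0,1)$, and by minimality of $\Delta$ it excludes $(0,0)$.

Symmetrically, some member of $\Gamma^*$ yields either $x\equiv y$ or a formula
that admits $(1,0)$ and $(0,1)$ and excludes $(1,1)$. If neither construction
gives $x\equiv y$, their conjunction gives $x\equiv\neg y$.\qed
\end{proof}

\begin{lemma}\label{lem:path}
If $\Gamma$ is not local, then $\vdash_p$ and $\vdash_p^\pm$ in $T_0$ are
$\coNP$-hard on $\Gamma$-theories and clause queries.
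\end{lemma}

\begin{proof}
Take an instance $G,s,w,r$ of Proposition~\ref{prop:hard}(2). We may assume
that $s$ and $r$ are not adjacent. Regard the vertices as atoms. Put
$\tilde v=\neg v$ if $E$ defines $x\equiv\neg y$ and $v$ is on the right side
of $G$, and $\tilde v=v$ otherwise. Let $W_1$ consist of $\tilde s$, the
complement of $\tilde r$, and $E(a,b)$ for each edge with left end $a$ and
right end $b$. All these copies share $g_0$ and $g_1$, and each expresses
$\tilde a\equiv\tilde b$.

Consider a set $K$ of atoms, and give $g_0,g_1$ the values $0,1$. An edge with
an end outside $K$ imposes no condition in $W_1|_K$, since each value of one
end extends to a model of $E$. All other edges impose one and the same binary
relation $R$. It depends only on $K\cap\{g_0,g_1\}$ and contains the two pairs
admitted by $E$.

If $R$ has just these two pairs, then $K$ is inconsistent iff it contains a
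path from $s$ to $r$. Otherwise, $R$ excludes at most one pair $(i,j)$. Give
$s$ and $r$ the values required by their facts, all other left vertices the
value $1-i$, and all other right vertices the value $1-j$. Every edge has an
end other than $s$ and $r$, so in this case $K$ is consistent.

Thus, if adding $w$ destroys the consistency of $K$, then $K\cup\{w\}$ contains
a path from $s$ to $r$ and $K$ does not. A shortest such path is induced and
contains $w$. Conversely, an induced path from $s$ to $r$ through $w$, together
with $g_0$ and $g_1$, is inconsistent and becomes consistent without $w$. So
$w$ is in the core iff there is no such path.

It remains to detect this by a query. Let $W_2=E(w,w_1)\cup E(w,w_2)$, with new
atoms $w_1,w_2$ and new copies of $g_0,g_1$, and let $W=W_1\cup W_2$. The theory
$W_2$ has a model for either value of $w$. Hence it does not affect
consistency, and its four new atoms lie in the core $F$. If $w\in F$, then
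$W|_F\models w_1\to w_2$. If $w\notin F$, then $W|_F$ is consistent and leaves
$w_1,w_2$ unconstrained. Since $w_1,w_2\in F$, the signed query has the same
answer.\qed
\end{proof}

\subsection{Independent Sets}

An atom $a$ has \emph{sort} $1$ if it comes with the fact $a$, and sort $0$ if
it comes with the fact $\neg a$. We denote this fact by $\hat a$. A position in
a rule has sort $1$ if its literal is negative, and sort $0$ otherwise.

Let $\kappa$ be a rule of $\alpha\in\Gamma$, and let $\Lambda$ consist of the
complements of its literals. No other clause of $N(\alpha)$ over $\var\kappa$
is a subclause of $\kappa$, so each of them contains a literal of $\Lambda$.
Hence
\[
\{\alpha|_{\var\kappa}\}\cup\Lambda\ \approx\ \{\kappa\}\cup\Lambda .
\]
We may therefore use any instance of $\kappa$ in which each position is filled
by an atom of its sort.

We \emph{realise} a graph by giving its vertices sorts and adding
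$\neg\hat a\vee\neg\hat b$ for each edge $ab$. A set $K$ of vertices is then
consistent iff it is independent, in which case $W|_K$ is equivalent to the
facts on $K$. There are two ways to do this.
\begin{itemize}
\item[(a)] Any rule realises every bipartite graph with sides $A$ and $B$. If
the rule has positions of both sorts, give $A$ sort $1$ and $B$ sort $0$, and
fill each position with the matching end of the edge. Otherwise, give all
vertices the sort of the positions, and put one end in the first position and
the other end in the rest.
\item[(b)] We may put the ends of an edge in any two positions of matching
sorts and fill the others with $g_0$ and $g_1$. The description above then
holds for sets containing $g_0$ and $g_1$.
\end{itemize}

We use a standard graph $G_\psi$ associated with a CNF $\psi$
(cf.~\cite{BBG,Casel} for related reductions). For each atom $x$ of $\psi$ it
has adjacent vertices $v_x$ and $v_{\neg x}$. For each clause it has a vertex
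$c$, adjacent to the vertices $v_\ell$ of its literals. Three properties are
immediate. First, $\psi$ is satisfiable iff some maximal independent set
contains no clause vertex. Second, if the literal vertices have equal rank and
the clause vertices have greater rank, then the hierarchic selections
correspond to the assignments: they keep the true literals and the falsified
clauses. In particular, none of these vertices is then in the core. Third, if
$\psi$ is monotone, $G_\psi$ is bipartite. Side $A$ holds the positive literals
and negative clauses, and side $B$ holds the remaining vertices.

For monotone $\psi$, let $G_\psi^+$ have two further vertices: $d\in A$,
adjacent to all positive clauses, and $d'\in B$, adjacent to all negative
clauses. Give the literals rank 1, the clauses rank 2, and $d,d'$ rank 3. Then
$\psi$ is satisfiable iff some hierarchic selection keeps both $d$ and $d'$.

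\begin{lemma}\label{lem:flat}
Let $\Gamma$ not be flat. In $T_0$, on $\Gamma$-theories and CNF queries, the
credulous relations are $\NP$-hard, and
$\vdash_s,\vdash_{sh},\vdash_{sh}^\pm$ are $\coNP$-hard. With arbitrary
queries, the credulous relations are $\Sig$-hard.
\end{lemma}

\begin{proof}
Given $\exists X\forall Y\psi$, realise the disjoint edges $v_xv_{\neg x}$ for
$x\in X$. The selections correspond to the assignments to $X$, and they keep
the atoms of $Y$. For the unsigned query, replace each literal $\ell$ over $X$
in $\psi$ by $\hat v_\ell$. A selection forces $\hat v_\ell$ if $\ell$ is true
and leaves it free otherwise. As the query is monotone in the $\hat v_\ell$, it
follows iff $\forall Y\psi$ holds under the assignment. For the signed query,
replace $\ell$ by the complement of $\hat v_{\bar\ell}$ instead, and use
Lemma~\ref{lem:char}(3). This proves $\Sig$-hardness. Taking $Y$ empty and
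$\psi$ a CNF proves $\NP$-hardness.

Now let $\psi$ be a monotone CNF. If we realise $G_\psi$, the disjunction of
all $\hat c$, for clause vertices $c$, follows under $\vdash_s$ iff $\psi$ is
unsatisfiable. If we realise $G_\psi^+$, the clause
$\neg\hat d\vee\neg\hat d'$ follows under $\vdash_{sh}^\pm$ iff $d$ and $d'$
are never both kept, that is, iff $\psi$ is unsatisfiable.\qed
\end{proof}

\begin{lemma}\label{lem:orient}
In $T_0$, on $\Gamma$-theories and clause queries,
\begin{enumerate}
\item $\vdash_{ph}$ is $\coNP$-hard if $\Gamma$ is not guarded;
\item $\vdash_{ph}^\pm$ is $\coNP$-hard if $\Gamma$ is not oriented;
\item $\vdash_s^\pm$ is $\coNP$-hard if $\Gamma$ is neither oriented nor rigid.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case I: some rule has two positions of the same sort $\sigma$.}
For (1) and (2), extend $G_\psi$ by a vertex $d$ adjacent to all clauses and a
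vertex $e$ adjacent only to $d$. Realise this graph by (b), with all vertices
of sort $\sigma$. Rank $g_0,g_1$ first, followed by the literals, the clauses,
$d$, and $e$. Then $g_0,g_1$ are always kept, $d$ is kept iff the assignment
satisfies $\psi$, and $e$ is kept iff $d$ is lost. So the core $F$ contains $e$
iff $\psi$ is unsatisfiable. The unsigned query $\hat e$ follows iff $e\in F$.
By Lemma~\ref{lem:char}(2), the signed query $\neg\hat d$ follows iff
$F\cup\{d\}$ is inconsistent, which again means $e\in F$.

For (3), choose $\alpha\in\Gamma$ and a rule $\kappa$ of $\alpha$ such that
$\alpha|_X$ is consistent for $X=\var\kappa$, with $|X|$ as small as possible.
Each clause of $N(\alpha)$ over $X$ is then a unit or contains all atoms of
$X$. The assignment to $X$ that falsifies $\kappa$ satisfies these units, and
so does a model of $\alpha|_X$. Pass from the former to the latter by changing
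the atoms on which they differ one at a time. We find a non-model $v$ that
satisfies the units and becomes a model when one atom $y$ is changed.

Let $\kappa'$ be the rule over $X$ falsified by $v$, and let $\lambda$ be its
literal on $y$. Let $\Lambda'$ be the set of literals over $X\setminus\{y\}$
that are true in $v$. Every other clause of $N(\alpha)$ over $X$ is true both
before and after the change of $y$, so it contains a literal of $\Lambda'$.
Therefore $\{\alpha|_X\}\cup\Lambda'\approx\{\kappa'\}\cup\Lambda'$, and we may
use $\kappa'$ without a fact for $y$. Choose another position of $\kappa'$, of
sort $\tau$, and fill all remaining ones with $g_0,g_1$. As long as $g_0,g_1$
are kept, this expresses $\hat a\to\lambda$ for any atom $a$ of sort $\tau$.

If $\kappa'$ has two positions of sort $\tau$, redefine $\sigma=\tau$.
Otherwise it has positions of both sorts. In either case, (b) provides edges
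with sorts $(\sigma,\sigma)$ and $(\sigma,\tau)$. Realise $G_\psi$ with
literals of sort $\sigma$ and clauses of sort $\tau$, and add
$\hat c\to\lambda$ for all clause vertices $c$, with one common atom $y$.
Making $\lambda$ true satisfies the additions. So they do not affect
consistency, and $y$ is always kept. The signed query
$\lambda\vee g_0\vee\neg g_1$ fails exactly in the selections that keep
$g_0,g_1$ and no clause vertex. Such a selection exists iff $\psi$ is
satisfiable.

\smallskip
\emph{Case II: every rule has the form $x\to y$.}
If $x\to y$ is a rule of $\alpha$, the only other clauses over $\{x,y\}$ that
can be in $N(\alpha)$ are $x$, $\neg y$, and $y\to x$. For (1), some rule is
guarded on neither side. Then $\alpha|_{\{x,y\}}$ is equivalent to $x\to y$ or
to $x\equiv y$. So $\Gamma$ is not local, and Lemma~\ref{lem:path} applies.

For (2) and (3), some rule $x\to y$ is not right-guarded. For this rule,
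$\{x,\alpha|_{\{x,y\}}\}\approx\{x,x\to y\}$. So we may use $a\to y$ for any
atom $y$ whenever $a$ has sort $1$. Since some rule is not left-guarded, we may
likewise use $y\to b$ whenever $b$ has sort $0$. Let $\psi$ be monotone, and
use (a) with $A$ of sort $1$ and $B$ of sort $0$.

For (2), realise $G_\psi^+$ and add $d\to y$ and $y\to d'$, where $y$ is new
and has rank~4. Then $y$ is lost iff $d$ and $d'$ are both kept. So $y$ is in
the core $F$ iff $\psi$ is unsatisfiable. Since $F\subseteq\{d,d',y\}$, this
holds iff $F\cup\{d,d'\}$ is inconsistent. By Lemma~\ref{lem:char}(2), the
latter means that the signed query $\neg d\vee d'$ follows.

For (3), realise $G_\psi$. With two new atoms $y,y'$, add $c\to y$ for each
negative clause $c$ and $y'\to c$ for each positive clause $c$. These additions
do not affect consistency, and $y,y'$ are always kept. The signed query
$y\vee\neg y'$ fails exactly in the selections without clause vertices.\qed
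\end{proof}

\subsection{The Refined Systems}

The second item below uses the known connection between disjoint paths and
minimal inconsistent subsets of 2-CNFs (see~\cite{KC} and the references
there).

\begin{lemma}\label{lem:refined}
Let $\Gamma$ consist of clauses. On $\Gamma$-theories and CNF queries, the
following hold.
\begin{enumerate}
\item Credulous inference is $\NP$-hard in $T_2$, and also in $T_1$ if $\Gamma$
is not flat. With arbitrary queries it is $\Sig$-hard in these cases.
\item If $\Gamma$ is not local, skeptical and prudent inference are
$\coNP$-hard in $T_1$ and $T_2$.
\item If $\Gamma$ is local and has a clause of width at least three, skeptical
inference is $\coNP$-hard in $T_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We again start from $\exists X\forall Y\psi$. In $T_2$, the selections of
$\{x,\neg x\mid x\in X\}$ are the assignments to $X$, and the query is $\psi$.
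In $T_1$, take for each $x\in X$ a copy of a non-unit clause over new atoms,
together with the facts falsifying it. Each atom has a single default, and a
selection loses exactly one atom of each copy. Name two atoms of the copy $v_x$
and $v_{\neg x}$. Use the unsigned query from Lemma~\ref{lem:flat}, conjoined
with the facts of all other atoms of the copies.

(2) Take an instance of Proposition~\ref{prop:hard}(3) and add the arc
$e=(u,v)$ if it is absent. The question is whether $e$ lies on a simple path
from $s$ to $r$. If $\Gamma$ has a clause with literals of both polarities,
express each arc $(a,b)$ by an instance equivalent to $a\to b$. Otherwise
$\Gamma$ has both a positive and a negative non-unit clause, and we use
instances equivalent to $\neg a\vee\neg z$ and $z\vee b$, with a new $z$ for
each arc. This amounts to subdividing the arc by a vertex $\neg z$, and we
replace $e$ by one of its halves. Add the facts $s$ and $\neg r$. The minimal
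inconsistent subsets of this theory are the simple paths from $s$ to $r$
together with the two facts. The query is the clause $\gamma$ of $e$.

Consider $T_2$. If $e$ is on no such path, tying an occurrence in the premise
for $e$ never destroys consistency. So this premise survives in the core, and
$\gamma$ is a prudent and hence a skeptical consequence. If $e$ is on such a
path, tie the rest of the path and the two facts. This is consistent and
entails $\neg\gamma$. So $\gamma$ is not a skeptical consequence, and hence not
a prudent one.

For $T_1$, add for each literal $\ell$ over the present atoms an instance
equivalent to $\ell\vee m$, where $m$ is a literal on a new atom used nowhere
else. Both cases above provide such instances. They belong to no minimal
inconsistent subset. Every old occurrence can now be tied by a default whose
other occurrence lies in an added premise. The argument for $T_2$ applies to
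these defaults.

(3) By symmetry, we can express all negative clauses of width at most three.
Take every vertex of $G_\psi$ as a positive fact, and add $\neg a\vee\neg b$
for each edge $ab$. With a new atom $q$, add
$\neg q\vee\neg v_x\vee\neg v_{\neg x}$ for each atom $x$ of $\psi$, and
$\neg q\vee\neg c$ for each clause vertex $c$. Under a constant ranking, $L$ is
admissible iff each of its members has a neighbour outside $L$. By
Lemma~\ref{lem:neg}(1), the query $\neg q$ fails iff some admissible $L$
contains all clause vertices and meets each pair $\{v_x,v_{\neg x}\}$. For such
an $L$, the literals outside $L$ are consistent and meet every clause of
$\psi$. Conversely, given a model of $\psi$, the false literals and the clause
vertices form such an $L$.\qed
\end{proof}

\section{Complexity Issues}\label{sec:compl}

\subsection{Upper Bounds}

By~\cite{BSTW}, the credulous relations are always in $\Sig$ and the others in
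$\Pii$. Tameness removes the need for an oracle.

\begin{lemma}\label{lem:tame}
Let $\Gamma$ be tame, and for $T_1$ and $T_2$ let it consist of clauses. On
$\Gamma$-theories, the credulous relations with CNF queries are in $\NP$. The
skeptical and prudent relations with arbitrary queries are in $\coNP$.
\end{lemma}

\begin{proof}
Each $W[C]$ is equivalent to a readily computed $\Gamma^*$-theory. By
Proposition~\ref{prop:schaefer} and Lemma~\ref{lem:char}, we can test in
polynomial time whether $C$ is consistent, whether it is a (hierarchic)
selection, and whether it yields a given signed or unsigned CNF. For credulous
inference, guess a selection. To refute skeptical inference, guess a selection
$C$ and a model of $V\cup c(C)$ falsifying the query. To refute prudent
inference, proceed as in~\cite[Lemma~2]{BSTW}: guess a set $C$, such a model,
and for each $\delta\notin C$ a (hierarchic) selection omitting $\delta$. These
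selections certify that $C$ includes the core.\qed
\end{proof}

In the remaining lemmas, the premises are $\Gamma$-theories and the queries are
CNFs. Skeptical and prudent queries can be treated one clause at a time.

\begin{lemma}\label{lem:easy}
The following are in $\Pol$:
\begin{enumerate}
\item all relations of $T_0$ and $T_1$, if $\Gamma$ is flat and, for $T_1$,
consists of clauses;
\item $\vdash_p$ and $\vdash_p^\pm$ in $T_0$, if $\Gamma$ is local;
\item $\vdash_s^\pm$, if $\Gamma$ is rigid.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Up to $\approx$, the theory is a set of literals. For $T_1$ it is literally
such a set, and each atom has one default. The only selection loses just the
atoms that have both facts.

(2) Let $k\geq1$ bound the number of atoms of each member of $\Gamma$. By
symmetry, each member of $W|_K$ is equivalent to a conjunction of positive
units and negative clauses of width at most $k$. If $W|_K$ is inconsistent, one
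of these clauses is contradicted by at most $k$ units. Hence at most $k+1$
members are already inconsistent, and $K$ has an inconsistent subset of size at
most $k(k+1)$. We can thus list all minimal inconsistent sets in polynomial
time. The core is the complement of their union.

(3) Let $\Lambda$ consist of the facts of $W$ and, for each premise
$\alpha\theta$, the $\theta$-instances of the unit clauses of $N(\alpha)$. By
rigidity, a consistent $K$ does not include $\theta(\var\kappa)$ for any rule
$\kappa$ of $\alpha$. So $W|_K$ is equivalent to $\Lambda|_K$. A signed clause
$\gamma$ therefore fails in some selection iff $\var\gamma$ is consistent and
no literal of $\gamma$ is in $\Lambda$.\qed
\end{proof}

The guarded case is more delicate. By the proof of Lemma~\ref{lem:orient}(2),
it can be $\coNP$-hard to decide whether an atom is in the hierarchic core.
Nevertheless, the unsigned consequences of the core are determined by two
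greedy selections.

\begin{lemma}\label{lem:guarded}
In $T_0$, if $\Gamma$ is guarded, then $\vdash_{ph}$ is in $\Pol$. If $\Gamma$
is oriented, then so are $\vdash_{ph}^\pm$ and $\vdash_s^\pm$.
\end{lemma}

\begin{proof}
Up to $\approx$, the theory consists of facts and of implications $x\to y$ for
which $x$ or $\neg y$ is a fact. Atoms with both facts belong to no consistent
set, and we disregard them when forming selections. Partition the others into
$A$ (positive fact), $B$ (negative fact), and $U$ (no fact). Implications into
$A$ or out of $B$ are subsumed. The remaining ones are arcs from $A$ to $B$,
from $A$ to $U$, or from $U$ to $B$. A set $K$ is consistent iff it contains no
path from $A$ to $B$. In that case, $W|_K$ is equivalent to the facts on $K$
together with $y$ for each $y\in K\cap U$ having a predecessor in $K$, and
$\neg y$ for each $y\in K\cap U$ having a successor in $K$.

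Construct $K_B$ greedily by rank, treating within each rank first $B$, then
$U$, then $A$. We claim that every hierarchic selection $K$ satisfies
\begin{equation}\label{eq:greedy}
K\cap B\subseteq K_B\qquad\text{and}\qquad K_B\cap A\subseteq K .
\end{equation}
Consider the first atom in the greedy order that violates this.

Suppose it is $b\in(K\cap B)\setminus K_B$. Then $b$ completes a path $a\to b$
or $a\to y\to b$ with earlier atoms of $K_B$. By the choice of $b$, we have
$a\in K$. So the path is of the second kind, and $y\notin K$. As $y$ is blocked
in $K$, it has a successor $b'\in K$ with
$\varrho(b')\leq\varrho(y)<\varrho(b)$. Then $b'\in K_B$, so $K_B$ contains
$a\to y\to b'$, a contradiction.

Suppose it is $a\in(K_B\cap A)\setminus K$. Then $a$ is blocked by a path
$a\to b$ or $a\to y\to b$ whose other atoms are in $K$ and have rank at most
$\varrho(a)$. These atoms precede $a$, so $b\in K_B$. Hence the path is of the
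second kind, and $y\notin K_B$. Thus $y$ has a predecessor $a'\in K_B$ that
comes before $y$. Then $a'\in K$, so $K$ contains $a'\to y\to b$, a
contradiction. This proves~(\ref{eq:greedy}).

Define $K_A$ symmetrically, and let $F'=K_A\cap K_B$. The core $F$ is included
in $F'$. By (\ref{eq:greedy}) and its dual, the two agree on $A\cup B$. Let
$y\in F'\cap U$ have a predecessor in $F$. If some hierarchic selection lost
$y$, it would contain a successor of $y$. By (\ref{eq:greedy}), $K_B$ would
then contain a path through $y$. So $y\in F$. The same holds, symmetrically, if
$y$ has a successor in $F$. Hence $W|_F$ is equivalent to $W|_{F'}$, which
decides $\vdash_{ph}$.

If $\Gamma$ is oriented, assume by symmetry that all rules are left-guarded.
Then no arc leaves $U$, so all of $U$ is always kept and $F=F'$.
Lemma~\ref{lem:char}(2) now decides $\vdash_{ph}^\pm$.

For $\vdash_s^\pm$, let $\gamma$ be a clause and $Q=\var\gamma$. Only
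selections including $Q$ can refute it, so assume that $Q$ is consistent.
Extend $Q$ greedily to a selection $K_0$, treating first $U$, then $B$, then
$A$. Let $K\supseteq Q$ be any selection. An atom of $K\cap B$ has no
predecessor in $Q$, so it lies in $K_0$. An atom of $A\setminus K$ has a
successor in $K\cap B$, so it does not lie in $K_0$. Thus
$K_0\cap A\subseteq K$. By the description of the restrictions above, every
literal over $Q$ entailed by $W|_{K_0}$ is entailed by $W|_K$. Hence $\gamma$
follows iff $W|_{K_0}\models\gamma$.\qed
\end{proof}

\begin{lemma}\label{lem:refeasy}
Let $\Gamma$ be a local set of clauses. Then the prudent relations of $T_1$ and
$T_2$ and the skeptical relations of $T_1$ are in $\Pol$. So are the skeptical
relations of $T_2$ if all clauses of $\Gamma$ have width at most two.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:neg} and its notation. In $T_1$, the core consists of all
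defaults except those tying an occurrence of maximal rank in a critical
disjunction. In $T_2$, the members of $W$ that survive in the core are those of
$W_0$ and the facts $p$ for which $\{p\}$ is not admissible. (No critical
disjunction survives, because the empty set is admissible.) This decides the
prudent relations.

For skeptical inference of a clause $\gamma$, let $L_0$ be the set of atoms of
$P$ occurring positively in $\gamma$. In $T_1$, a fact is in $L(C)$ iff its
atom has negative occurrences and all of them are untied. So
$L_0\subseteq L(C)$ holds for some $C$ iff each atom of $L_0$ has a negative
occurrence, and all negative occurrences of atoms of $L_0$ lie in pairwise
distinct critical disjunctions and have maximal rank there. Atoms of $L(C)$ do
not occur in $W_0$, so those outside $L_0$ can be made true in any countermodel
to $\gamma$. Hence $\gamma$ fails iff $L_0$ passes this test and
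$W_0\cup(P\setminus L_0)\not\models\gamma$.

In $T_2$, we look for an admissible $L$ and a corresponding countermodel to
$\gamma$. We may make all atoms outside $P$ false, except those occurring
negatively in $\gamma$. With width at most two, each member of $W_0$ then is
true, is false, or requires one particular atom to be in $L$. Falsifying
$\gamma$ requires $L_0\subseteq L$ and excludes from $L$ the atoms occurring
negatively in $\gamma$. Since subsets of admissible sets are admissible, it
suffices to test the set of all atoms required to be in $L$.\qed
\end{proof}

\subsection{The Classification}

\begin{table}[t]
\caption{Conditions on $\Gamma$ under which inference of CNF queries is in
$\Pol$. A dash means that the relation is not defined.}\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $T_0$, any $\Gamma$ & $T_1$, clauses & $T_2$, clauses\\
\hline
$\vdash_c,\ \vdash_{ch}$ & flat & flat & no $\Gamma$\\
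$\vdash_s,\ \vdash_{sh}$ & flat & local & local, width $\leq2$\\
$\vdash_p$ & local & local & local\\
$\vdash_{ph}$ & guarded & local & local\\
$\vdash_c^\pm,\ \vdash_{ch}^\pm$ & flat & -- & --\\
$\vdash_s^\pm$ & oriented or rigid & -- & --\\
$\vdash_{sh}^\pm$ & flat & -- & --\\
$\vdash_p^\pm$ & local & -- & --\\
$\vdash_{ph}^\pm$ & oriented & -- & --\\
\hline
\end{tabular}
\end{center}
\end{table}

The bounds now match in every case. Note that each condition in
Table~\ref{tab}, like tameness, can be checked by a finite inspection of
$\Gamma$.

\begin{theorem}\label{thm:main}
Fix one of the 24 relations and a finite set $\Gamma$ of formulas. If the
relation belongs to $T_1$ or $T_2$, assume that $\Gamma$ consists of clauses.
Inference from $\Gamma$-theories has the following complexity.
\begin{enumerate}
\item If $\Gamma$ is not tame, it is $\Sig$-complete for a credulous relation
and $\Pii$-complete otherwise. This holds for literal, CNF, and arbitrary
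queries.
\item If $\Gamma$ is tame and the queries are CNFs, it is in $\Pol$ under the
condition in Table~\ref{tab}. If that condition fails, it is $\NP$-complete for
a credulous relation and $\coNP$-complete otherwise.
\item If $\Gamma$ is tame and the queries are arbitrary, it is $\coNP$-complete
for a skeptical or prudent relation. For a credulous relation, it is
$\coNP$-complete under the condition in Table~\ref{tab} and $\Sig$-complete
otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Combine Theorem~\ref{thm:second} with the upper bounds of~\cite{BSTW},
recalling that a set of clauses is tame iff it is Schaefer.

(2) Membership in $\NP$ or $\coNP$ is Lemma~\ref{lem:tame}. The polynomial
cases are Lemmas~\ref{lem:easy}--\ref{lem:refeasy}. Hardness follows from
Lemmas~\ref{lem:path}--\ref{lem:orient} for $T_0$, and from
Lemma~\ref{lem:refined} for $T_1$ and $T_2$.

(3) For $W=\emptyset$, every relation amounts to validity of the query and is
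thus $\coNP$-hard. Lemma~\ref{lem:tame} covers the skeptical and prudent
relations. If a credulous relation meets the condition in the table, there is a
single selection, computed in Lemma~\ref{lem:easy}(1), and one classical
entailment test remains. Otherwise, Lemma~\ref{lem:flat} or
Lemma~\ref{lem:refined}(1) gives $\Sig$-hardness.\qed
\end{proof}

The set $\{x\vee y,\ \neg x\vee\neg y\vee\neg z\}$ is not Schaefer. This
completes the table of~\cite{BSTW}.

\begin{corollary}
The relations $\vdash_p$ and $\vdash_{ph}$ of $T_1$ and $T_2$, and the
relations $\vdash_p^\pm$ and $\vdash_{ph}^\pm$, are $\Pii$-complete. This holds
even for literal queries and premises that are disjunctions of at most three
literals.
\end{corollary}

Several special cases of Theorem~\ref{thm:main} have predecessors. For
unrestricted premises, completeness of the other 18 relations is stated
in~\cite{BSTW}, which draws on~\cite{Cayrol} for $\vdash_p$ in $T_0$.
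Coste-Marquis and Marquis~\cite{CM02} proved completeness for $\vdash_s$ and
$\vdash_s^\pm$, as well as intractability for some restricted classes of
premises. Both lines of work are continued in~\cite{BSTW05,CM05}. We claim no
priority for individual fragments treated there, but we know of no earlier
classification over all finite sets of formulas or clauses. By
Lemma~\ref{lem:char}(3), $\vdash_s^\pm$ is consequence in Priest's minimally
inconsistent LP~\cite{Priest}, with the lost atoms taking the value ``both''.
The theorem therefore classifies that logic too.

The closest results of the same form concern circumscription: the dichotomy of
Kirousis and Kolaitis~\cite{KK}, the trichotomies of Durand, Hermann, and
Nordh~\cite{DHN}, and the dichotomies of Nordh and Jonsson~\cite{NJ}, which
also cover variable circumscription over three values. In signed systems, the
minimisation is prescribed and applies to every atom, including auxiliary ones.
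Moreover, prudent inference intersects the selections before drawing
conclusions, so it is not inference over minimal models.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} shows when the QBF encodings of~\cite{BSTW} can be
simplified. Consider a skeptical or prudent relation within its scope. If
$\Gamma$ is tame, membership in $\coNP$ yields a polynomial-time encoding with
universal quantifiers only, so one call to a satisfiability solver suffices. If
$\Gamma$ is not tame, there is no such encoding unless $\NP=\coNP$. By
example~(\ref{eq:ex}), this can happen even when each premise is classically
equivalent to a literal.

The classification also separates relations that have the same complexity on
unrestricted premises. For $\Gamma=\{\neg x\vee\neg y\}$ and CNF queries,
prudent inference in $T_0$ is tractable, but it becomes $\coNP$-complete when a
ranking is supplied. In both refined systems, skeptical and prudent inference
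remain tractable under arbitrary rankings.

Two questions are left open. We have always admitted facts of both polarities,
and further tractable cases arise without them. Also, for $T_1$ and $T_2$ we
have not classified the sets $\Gamma$ that are Schaefer but do not consist of
clauses.

\end{document}
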